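# The price of peak strategyproofness in rationing indivisible goods on a general network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a publicly known network with uncapacitated links exchange units of an indivisible good with their neighbors. Each has single-peaked preferences over the number of units she exchanges, and is never assigned more than the peak she reports. Chandramouli and Sethuraman observed that on a triangle no efficient mechanism elicits the peaks truthfully. We determine how much exchange must be given up. When agents maximize expected utility, the largest fraction of the maximum b-matching that a peak strategyproof mechanism can guarantee in expectation is exactly $5/6$. No mechanism does better on a triangle, and we construct one that attains $5/6$ on every network. If the mechanism is deterministic, or if agents judge a lottery by its mean, the best guarantee over all networks is $1/2$.

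## 1 Introduction

Rationing without money is well understood when the market has two sides. Sprumont's uniform rule [12] divides one resource efficiently among agents with single-peaked preferences, and no agent gains by misreporting her peak. Bochet et al. [3] obtain the same properties on bipartite networks. Ehlers and Klaus [7] study the lottery version of the uniform rule for indivisible units.

Chandramouli and Sethuraman [5] carry this program to non-bipartite networks. Truthful reporting of peaks survives for divisible goods, but fails for indivisible ones. If three mutually linked agents want one unit each, somebody is left out. By asking for two units she forces an efficient mechanism to serve her, and she may prefer two units to none. Their example leaves open how far from efficient a truthful mechanism must be.

The obstacle is a single odd unit, but its cost can be large. An agent who is refused her $k$-th unit when she asks for $k$ must also be refused it when she asks for more. She then loses all her later units, and so do her partners. We describe two connections with the literature.

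- **Connection to kidney exchange.** Roth et al. [11] analyze priority mechanisms for unit peaks through the Gallai–Edmonds decomposition, and [5] extends the decomposition to arbitrary peaks. Our mechanism starts from such a priority rule. Turhan [13] uses the decomposition and a triangle to prove a sharp $7/9$ guarantee for a different problem, unit exchange with outside options.
- **Connection to approximate mechanism design.** We measure the cost of incentives by a worst-case ratio, following Procaccia and Tennenholtz [9]. In the matching models of Dughmi and Ghosh [6], Ashlagi et al. [1] and Cembrano et al. [4], agents withhold edges or vertices. The mechanism of [4], which covers b-matchings in general graphs, restores truthfulness by randomly discarding selected edges. Here agents can also exaggerate, and discarding an edge changes the allocation of two agents at once.

**Our contributions.** With public, uncapacitated links and expected utility maximizers, we show that the best peak strategyproof guarantee is exactly $5/6$ (Theorem 2). Thus the triangle of [5] is a worst network. We know of no earlier guarantee for this model beyond the elementary greedy bound of $1/2$. That bound is optimal for deterministic mechanisms, and for agents who care only about expected amounts (Theorem 1).

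Section 2 treats preferences over expected amounts, and Section 3 treats preferences over lotteries. The Appendix constructs the rules needed for components with at most five agents.

## Definitions

The network is a finite simple graph $G=(V,E)$, and agent $i$ reports an integer peak $b_i\ge0$. We write $b(U)=\sum_{i\in U}b_i$. A *b-matching* puts a nonnegative integer on each link so that the *amount* of each agent $i$, the sum over her links, is at most $b_i$. She is *saturated* if equality holds. The largest total amount is $\nu(b)$. Agents who report $0$ are deleted at the outset.

**Mechanism.** A mechanism maps $b$ to a lottery over b-matchings, giving $i$ the random amount $X_i(b)$. It *guarantees* $\rho$ if $\mathbb E\sum_iX_i(b)\ge\rho\,\nu(b)$ for all $b$.

**Peak strategyproofness.** A utility $u$ is single-peaked if it strictly increases up to an integer peak and strictly decreases afterwards. A mechanism is *peak strategyproof* if, for every such $u$ and all reports of the others, reporting the true peak maximizes $\mathbb E\,u(X_i)$. It is *peak strategyproof in the mean* if the same holds for $u(\mathbb EX_i)$, with $u$ defined on the nonnegative reals.

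The next lemma is a lottery form of the familiar description of truthful allotment rules by caps; compare [2, 7].

**Lemma 1.** *A mechanism is peak strategyproof if and only if, for all $i$, $b_{-i}$ and $k\ge1$, the probability $\Pr[X_i(t,b_{-i})\ge k]$ is the same for all $t\ge k$.*

*Proof.* For $t\ge k$, the utility $\mathbf 1[x\ge k]-\varepsilon|x-t|$ has peak $t$. Letting $\varepsilon\to0$ shows that every report $t\ge k$ maximizes the stated probability. Conversely, the common probabilities are the tail probabilities of a possibly infinite random variable $C$, and $X_i(t,b_{-i})$ has the law of $\min(t,C)$. For each value of $C$, the true peak is an optimal report. ∎

We twice use the following observation about a function with $y(t)\le t$:

$$\text{if } y(t)<t \text{ implies } y(t')=y(t)\text{ for all }t'\ge y(t),\text{ then } y(t)=\min(t,\gamma)\text{ for some }\gamma\le\infty. \tag{1}$$

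## 2 Model 1: Preferences over expected amounts

**Theorem 1.** *The best guarantee valid on all networks is $1/2$, both for deterministic peak strategyproof mechanisms and for mechanisms that are peak strategyproof in the mean.*

*Proof.* Scan the links in a fixed order and put as many units as possible on each. If an agent ends unsaturated, the run is the same for every report at least her amount. By (1), this rule is strategyproof in both senses. Every link has a saturated end, so $\nu(b)$ is at most twice the total amount.

On a triangle with unit peaks, a deterministic mechanism gives some agent nothing. By Lemma 1 she also gets nothing when she reports $2$. The total is then at most $2$, against $\nu=4$.

On the complete graph with unit peaks and an odd number $n$ of agents, some agent has mean amount $m<1$. Every larger mean is preferred to $m$ by some utility with peak $1$. Her mean is therefore at most $m$ when she reports $n-1$. The expected total is then below $n$, against $\nu=2(n-1)$. Let $n\to\infty$. ∎

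## 3 Model 2: Preferences over lotteries

**Theorem 2.** *(a) On a network containing a triangle, no peak strategyproof mechanism guarantees more than $5/6$. (b) On every network, some peak strategyproof mechanism guarantees $5/6$.*

*Proof of (a).* Give the agents outside the triangle peak $0$. At $(1,1,1)$ some agent, say the first, gets nothing with probability at least $1/3$. By Lemma 1 the same holds at $(2,1,1)$. There $\nu=4$, while the expected total is at most $\frac23\cdot4+\frac13\cdot2=\frac56\cdot4$. ∎

The rest of the paper proves (b).

### Gallai–Edmonds Decomposition

A connected set $K$ with at least two agents is *perfect* if a b-matching inside $K$ saturates it. It is *critical* if, for each $j\in K$, a b-matching inside $K$ leaves $j$ one unit short and saturates the rest. A critical set has odd total peak and is not bipartite, so it has at least three agents.

For $U\subseteq V$, let $g(U)$ be the total peak of the singleton components of $G-U$, plus the number of other components with odd total peak, minus $b(U)$. Every b-matching has total shortfall at least $g(U)$.

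Suppose that every component of $G-A$ is a singleton, perfect or critical. An *assignment* sends each of the $b(A)$ units of $A$ to an adjacent singleton or critical component. A singleton $j$ may receive at most $b_j$ units, and a critical component at most one. We call $A$ a *frame* if an assignment exists. We use the Gallai–Edmonds theorem in this form:

*Every network with positive peaks has a frame.*

It follows from [8, Theorem 3.2.1] by replacing each agent $i$ with $b_i$ copies; see also [5, 10].

For any frame $A$, counting shows that the minimum shortfall is $g(A)$, and that maximum b-matchings have the following form. The agents of $A$ trade according to an assignment. Each critical component that receives nothing has one member who is one unit short. All other non-singleton components are saturated. Every assignment and every choice of short members can occur.

Fix an order of the subsets of $V$, and let $\pi$ be an order of the agents. Choose an assignment whose vector of receipts is lexicographically largest, listing **first the critical components**, in the fixed order, and then the singletons, in the order $\pi$. A critical component that receives nothing is *exposed*; this does not depend on $\pi$. The resulting maximum b-matchings are *base matchings*. Let $y_i^\pi$ be the receipt of $i$ if she is a singleton, and $b_i$ otherwise.

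These notions do not depend on the frame. Indeed, the components that some assignment leaves unfilled are exactly the components induced by the agents whom some maximum b-matching leaves unsaturated.

We now fix $b_{-i}$ and vary the report $t\ge1$ of agent $i$.

**Lemma 2.** *For each $\pi$ there is $\gamma^\pi\le\infty$ with $y_i^\pi(t)=\min(t,\gamma^\pi)$ for all $t$.*

*Proof.* If $y_i^\pi(t)<t$, then $i$ is a singleton of a frame that remains a frame for all reports $t'\ge y_i^\pi(t)$. Lowering her report to such a $t'$ keeps the optimal assignment feasible. Raising it relaxes a slack constraint in a lexicographic linear program with integral vertices. Neither changes the optimum, so (1) applies. ∎

**Lemma 3.** *Suppose that, at some report $t_0$, agent $i$ lies in an exposed component $K$ of a frame $A$. Let $\alpha$ and $\beta$ be the least and greatest amounts she can exchange inside $K$, ignoring her peak, with the rest of $K$ saturated.*

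*(a) $K$ is perfect at the positive reports among $\alpha,\alpha+2,\dots,\beta$. It is critical and exposed at the* critical values *$\alpha+1,\alpha+3,\dots,\beta-1$. At no other report is $K$ perfect or critical, or is $i$ in an exposed component.*

*(b) There are a set $A^*$ containing all outside neighbors of $K$, and a family $\mathcal L$ of $b(A^*)$ critical components of $G-A^*$ other than $K$, such that every base matching saturates all members of $\mathcal L$ whenever $t>\alpha$.*

*(c) Let $t>\beta$. Among the agents left unsaturated by some maximum b-matching of $K$, let $I$ be those with no neighbor of the same kind. Then $i\in I$, and $y_i^\pi\ge\beta$ for all $\pi$. If $i$ is last in $I$ under $\pi$, base matchings give her $\beta$ and saturate the rest of $K$.*

Each member of $\mathcal L$ with an odd total amount needs a unit from $A^*$. So (b) has the following consequence.

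> $(\star)$ If every member of $\mathcal L$ has an odd total amount, then $A^*$ is saturated and trades exactly one unit with each of them. In particular $K$ is *closed*: it does not trade with the outside.

*Proof.* A critical $K$ allows $i$ the amount $t_0-1$. It also allows $t_0+1$: leave one of her neighbors short and add a unit on their link. Hence $\alpha<t_0<\beta$, and $K$ is neither perfect nor critical outside $[\alpha,\beta]$.

For nonempty $U\subseteq K$, let $g_U(t)$ be $g(U)$ computed inside $K$. It is at most $0$ at $\alpha$ and $\beta$. It is also at most $0$ at $t_0$, as we see by leaving a member of $U$ short. It has slope $-1$ if $i\in U$, has slope $1$ if $i$ is a singleton of $K-U$, and otherwise depends only on the parity of $t$. Thus $g_U\le0$ throughout $[\alpha,\beta]$. Applying the Gallai–Edmonds theorem to $K$ shows that it is perfect or critical there, according to parity.

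At $\beta+1$, a frame $A'$ of $K$ is nonempty and has $g_{A'}\ge1$. This forces $i$ to be a singleton of $K-A'$ and $g_{A'}(\beta)=0$. The perfect b-matching at $\beta$ then gives an assignment $f'$ that sends $\beta$ units to $i$ and fills every other singleton and critical component. So $A'$ is a frame of $K$ for all $t>\beta$.

Let $f_0$ be an optimal assignment for $A$ at $t_0$. Starting from $K$, repeatedly add the agents of $A$ adjacent to a component already reached, and the components to which $f_0$ sends their units. Every other component reached precedes $K$ in the order, since otherwise shifting units along the path would improve $f_0$. These components are therefore critical. They form $\mathcal L$, and the agents reached form $A^*$.

At critical values the assignment problem is the same as at $t_0$, so $K$ is exposed and $\mathcal L$ is filled. At the other reports $t>\alpha$, use the frame $A$ if $t\le\beta$, and $A\cup A'$ if $t>\beta$. The assignment $f_0$, together with $f'$ in the second case, fills all critical components inside $K$.

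No assignment does lexicographically better than $f_0$ on the critical components outside $K$. Those are adjacent only to $A$, and augmenting paths extend any partial assignment of $A$ to an assignment at $t_0$ without lowering a receipt. So the optimum fills all critical components inside $K$, and the same ones outside $K$ as $f_0$. This proves (b).

For $t>\beta$, the set $K$ is closed by $(\star)$, and its total shortfall $t-\beta$ falls on $I$. Thus $y_i^\pi\ge\beta$. If $i$ is last in $I$, then $f'$ is the lexicographically best way to complete the assignment inside $K$. This proves (c).

Finally, these frames show that for $t>\alpha$ the only exposed component that can contain $i$ is $K$, at a critical value. If she were in an exposed component at some $t_1\le\alpha$, the same statement applied to $t_1$ and the larger report $t_0$ would identify that component with $K$. But $K$ is not critical at $t_1$. ∎

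When Lemma 3 applies, we say that $i$ is *at risk*, and write $K_i,\alpha_i,\beta_i$. These depend only on $b_{-i}$. She is *active* at $b$ if also $b_i>\alpha_i$, and then $K_i$ is her *block*. A block is perfect, critical, or neither; in the last case we call it *overfull*. Every active agent whose block is overfull has $b_i>\beta_i$. Every exposed component is the block of each of its members.

**Lemma 4.** *(a) If an active agent $j$ lies in a block $K$, then $K_j\subseteq K$. (b) Distinct blocks with at most five agents each are disjoint.*

*Proof.* (a) Take $A$ from Lemma 3 for the block $K$. It has an assignment avoiding $K$. So, whatever $j$ reports, $A$ together with a frame of $K$ is a frame of $G$. Any exposed component containing $j$ thus lies in $K$.

(b) Let the blocks $K,K'$ meet, with $K'\not\subseteq K$. Denote their sets from Lemma 3(b) by $A^*,\mathcal L$ and $A'^*,\mathcal L'$. We show that $|K'|\ge6$.

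Choose a base matching that gives a positive amount to some member of $K\cap K'$. If $K$ is critical, leave another member short; if it is overfull, use Lemma 3(c). Both blocks are closed, so $|K\cap K'|\ge2$.

Being connected, $K'$ contains some $a\in A^*$. This agent trades with some $L\in\mathcal L$, so $L$ meets $K'$. If $L\not\subseteq K'$, then $L$ contains some $a'\in A'^*$. Cancel the unit between $a$ and $L$, and rematch $L$ so that $a'$ is short. The totals of the members of $\mathcal L'$ are unchanged, but $A'^*$ is unsaturated, contradicting $(\star)$. Hence $L\subseteq K'$ and $|K'|\ge2+1+3$. ∎

### Allocation Rules

We need a rule for deciding who in a critical component is left short. Let $\Omega(K)$ be the set of positive peak vectors at which $K$ is perfect or critical. Given probability vectors $q(b)$ on $K$, for $b\in\Omega(K)$, put

$$\ell_i(b)=2\sum_{t<b_i:\ K\text{ critical at }(t,b_{-i})}q_i(t,b_{-i}).$$

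**Lemma 5.** *Every connected non-bipartite graph $K$ has a rule $q$ such that:*

1. *$q_i$ is nondecreasing in $b_i$;*
2. *$q_i\le1/|I|$ for every independent set $I$ containing $i$;*
3. *$q$ is uniform if $|K|\ge6$, while if $|K|\le5$ then $\ell_i(b)\le b_i/3$ and $\sum_i\ell_i(b)\le\frac13\lfloor b(K)/2\rfloor$.*

The proof is in the Appendix. Fix such a rule for every $K$. The mechanism has three steps.

**Step 1: Choose the agents to be stopped.** Draw $\pi$ uniformly. For an active agent $i$, let $t_i$ be her largest critical value not exceeding $b_i$, and let $p_i=q_i(t_i,b_{-i})$ under the rule of her block. Among the active agents with a given block, choose at most one, so that $i$ is chosen with probability $p_i$.

- In a critical block the $p_i$ sum to $1$.
- In a perfect block they sum to at most $1$, by property 1.
- In an overfull block, only the last member $i$ of $I$ under $\pi$ may be chosen. If she is active with this block, choose her with conditional probability $|I|p_i$. This is at most $1$ by property 2.

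**Step 2: Choose where they stop.** A chosen agent draws $C_i\in\{\alpha_i,\alpha_i+2,\dots,t_i-1\}$ so that

$$\Pr[i\text{ is chosen and }C_i\le t-1]=q_i(t,b_{-i})\quad\text{for all critical values }t\le t_i. \tag{2}$$

Property 1 makes this possible.

**Step 3: Rematch.** Take a base matching for $\pi$ in which the short member of each exposed component is its chosen agent. Process the blocks that have a chosen agent in nonincreasing order of size. Rematch each one internally so that its chosen agent gets $C_i$ and its other members are saturated.

**Lemma 6.** *Step 3 is feasible. Chosen agents receive $C_i$, and all others receive $y_i^\pi$.*

*Proof.* In the base matching, the chosen agent of a block $K$ has $b_i$, $b_i-1$ or $\beta_i$, according as $K$ is perfect, critical or overfull. The other members of $K$ are saturated. By Lemma 4(a) and the processing order, no member's amount changes before $K$ is processed.

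Inductively, each earlier rematching has lowered one amount by an even number. The parities in $(\star)$ are therefore intact, and $K$ is still closed. The b-matching required inside $K$ exists by Lemma 3. Substituting it changes only the chosen agent's amount, again by an even number. ∎

**Example.** On a triangle, the rule in the Appendix draws two agents at random and selects the one with the larger peak, breaking ties evenly. At $(2,1,1)$ the first agent is stopped at $0$ with probability $1/3$, matching the bound in Theorem 2(a). At $(2,2,2)$ nobody is stopped. A uniform rule would lose a third of the exchange there.

### Strategic Issues

**Lemma 7.** *The mechanism is peak strategyproof.*

*Proof.* We apply Lemma 1. An agent who is not at risk gets $\min(t,\gamma^\pi)$. Let $i$ be at risk and report $t\ge k$. Lemma 3(c) gives $\gamma^\pi\ge\beta_i$ for all $\pi$.

If $k\le\beta_i$, then $X_i<k$ exactly when she is chosen and $C_i<k$. By (2), this has probability $q_i(t',b_{-i})$, where $t'$ is the largest critical value at most $k$. The probability is $0$ if there is no such value.

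If $k>\beta_i$, she is chosen only when $\gamma^\pi=\beta_i$. Hence $X_i\ge k$ exactly when $\gamma^\pi\ge k$. In neither case does the probability depend on $t$. ∎

### Efficiency

**Lemma 8.** *The expected total amount lost in Step 3 is at most $\nu(b)/6$.*

*Proof.* Let $z$ be the vector of amounts in any one base matching, so that $z(V)=\nu(b)$. For an active agent $i$, let $m_i$ be $b_i$, $b_i-1$ or $\beta_i$, as in Lemma 6. Then $m_i\le z_i$. By (2), her expected loss is twice the sum of $q_i$ over her critical values below $m_i$.

If her block has at least six agents, this is at most $m_i/6\le z_i/6$.

Now let $K$ be a block with at most five agents. If it is perfect or critical, then $z(K)=2\lfloor b(K)/2\rfloor$, and its active agents lose at most $z(K)/6$ by property 3. If it is overfull, each loses at most $\ell_i(\beta_i,b_{-i})\le\beta_i/3\le z_i/3$. They lie in the independent set $I$ and $K$ is closed, so their amounts total at most $z(K)/2$. Again they lose at most $z(K)/6$.

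By Lemma 4, these small blocks are disjoint and contain no active agent of a larger block. Summing the bounds proves the lemma. ∎

Lemmas 6–8 prove Theorem 2(b).

## 4 Conclusion

Eliciting peaks from expected utility maximizers costs exactly one sixth of the exchange in the worst case. On bipartite networks there are no critical components, and our mechanism loses nothing. We have assumed public, uncapacitated links, and we claim neither link strategyproofness nor absence of envy. We do not know whether $5/6$ can be attained together with these properties, or by a lottery over deterministic peak strategyproof mechanisms.

## 5 Appendix: Proof of Lemma 5

Uniform rules satisfy properties 1 and 2, so only $|K|\le5$ needs work. We first treat complete graphs.

Let $\Gamma_r$ be the set of positive integer $r$-vectors whose total $S$ is at least twice each coordinate. Define $\ell_i$ as before, summing over the $t<b_i$ for which $(t,b_{-i})\in\Gamma_r$ has odd total. Call these $t$ *counted*.

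**Lemma 9.** *For $r=3,4,5$ there is a rule on $\Gamma_r$ with property 1 and $\sum_i\ell_i\le\frac13\lfloor S/2\rfloor$. Its probabilities are at most $2/3$, and at most $7/12$ if $r=4$.*

Number the agents so that $b_1\ge\dots\ge b_r$, and put $\sigma=S-2b_1$. In this appendix, $R_i=S-b_i$ and $\alpha_i=(2\max_{j\ne i}b_j-R_i)^+$. For counted $t$, the intervals $(t-1,t+1)$ are disjoint and lie in $[\alpha_i,b_i]$. If $S$ is odd, they lie in $[\alpha_i,b_i-1]$. For $i\ge2$ we have $b_i-\alpha_i\le\sigma$.

### 5.1 Three agents

Let $3q_i$ be the number of agents with a smaller peak than $i$, counting each other agent with an equal peak as $1/2$. Agent $j$ contributes to $3\ell_i$ at most the length of $(b_j,b_i)\cap(\alpha_i,b_i)$. Thus

$$3\sum_i\ell_i\le(b_1-b_2)+(b_1-b_3)+\sigma=b_1\le\lfloor S/2\rfloor .$$

### 5.2 Four agents

In this subsection the peaks are $a\ge b\ge c\ge d$. Draw $s=\pm\frac12$ with equal probabilities, and use the following weights for $12q$. Agents with equal peaks share their weights equally.

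| Row | Conditions | Weights |
|---|---|---|
| I | $b+s<c+d$, $\ a+s<b+d$ | $4,3,3,2$ |
| II | $b+s<c+d$, $\ a+s>b+d$ | $6,3,2,1$ |
| III | $b+s>c+d$, $\ a+s<b+d$ | $5,5,2,0$ |
| IV | $b+s>c+d$, $\ b+d<a+s<b+c$ | $6,4,2,0$ |
| V | $b+s>c+d$, $\ a+s>b+c$ | $7,4,1,0$ |

There is one exception: at $(3,2,1,1)$ we set $12q=(\frac{11}2,4,\frac54,\frac54)$.

**Monotonicity.** Let one agent's peak $t$ vary, the others being $x\ge y\ge z$. With $s=0$ and no ties, the table gives her a weight equal to the number of entries below $t$ in the following list:

$$\begin{aligned}
x<y+z:&\quad y-z,\ \ z,\ \ \min\{z,\max(x-y,y-z)\},\ \ x,\ \ x+z,\ \ x+z;\\
x>y+z:&\quad \min(y-z,z),\ \ \max\{z,\min(x-y,y-z)\},\ \ y,\ \ y+z,\ \ \max(y+z,x-z),\ \ x+z,\ \ x+y.
\end{aligned}$$

Using $s=\pm\frac12$ amounts to lowering all four peaks by $s$ and then using $s=0$. At a tie in rank, her weight lies between its one-sided limits. So the rule is monotone. The exception preserves this: the weight $4$ lies between its neighbors $2$ and $5$, and $\frac54$ is followed by $\frac{11}4$.

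**The integral bound.** Let $k_s(t)$ count the entries below $t$, using the first list if $x+s<y+z$ and the second otherwise. For fixed $s$, put $J_i=\int_{\alpha_i}^{b_i}k_s$ and $\Delta_s=2S-\sum_iJ_i$. An entry $\theta$ contributes $(b_i-\max(\theta,\alpha_i))^+$ to $J_i$. For $i\ge2$, this is at most $\sigma$. Write

$$m=\min\{d,\max(b-c,c-d)\},\qquad \kappa=\max\{d,\min(b-c,c-d)\},$$

$$\alpha=b-c-d,\qquad u=(\min(c-d,d)-\alpha)^+,\qquad v=(d-\alpha)^+.$$

Summing the entries gives these upper bounds.

| Row | $J_1$ | $J_2$ | $J_3$ | $J_4$ |
|---|---|---|---|---|
| I | $4a-b-c-m$ | $3b-a$ | $3c-a$ | $2d-a+c$ |
| II | $6a-3b-c-2d-m$ | $2\sigma+\min(\sigma,b-c)$ | $\sigma+\min(\sigma,c-d)$ | $\min(\sigma,c+d-b)$ |
| III | $5a-2b-c+d-\alpha-v$ | $5b-3a+2d$ | $2(c-d)$ | $0$ |
| IV | $6a-3b-c-\kappa-u-v$ | $2\sigma+\min(\sigma,b-c)+\alpha$ | $\min(\sigma,c-d)+b+c-a$ | $0$ |
| V | $7a-3(b+c+d)-u$ | $3\sigma+\min(\sigma,\alpha)$ | $\sigma$ | $0$ |

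For $J_2$ in row III, we raised the first two entries to $\alpha_2=a-c-d$. Now add each row, using $\min(\sigma,p)+\min(\sigma,p')\le\sigma+\min(p,p')$ in rows II and IV. The resulting lower bounds on $\Delta_s$ are all nonnegative:

| I | II | III | IV | V |
|---|---|---|---|---|
| $a-c+m$ | $(b-c-\sigma)^++m-\min(c-d,c+d-b)$ | $v$ | $u+v$ | $u+(\sigma-\alpha)^+$ |

**Ties.** For integer $t$, define the error

$$e(t)=24q_i(t)-\tfrac12\sum_s\int_{t-1}^{t+1}k_s .$$

Suppose first that $t\notin\{x,y,z\}$. If $x\ne y+z$, an entry equal to $t$ is passed for at most one value of $s$, so $e(t)\le0$. If $x=y+z$, the only positive errors are $\frac12$ at $t=y-z>z$, and $\frac12$ at $t=x+y$ when $y>z$. At ties in rank, the two terms of $e(t)$ are as follows.

| | $x>y+z$ | $x<y+z$ | $x=y+z$ |
|---|---|---|---|
| $t=z=y<x$ | $4-4$ | $\frac{16}3-5$ | $\frac{14}3-4$ |
| $t=z<y<2z$ | $3-3$ | $5-5$ | $4-\frac72$ |
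| $t=z$, $y=2z$ | $2-2$ | $\frac72-3$ | $3-\frac52$ |
| $t=z$, $y>2z$ | $1-1$ | $2-2$ | $\frac32-2$ |
| $z<t=y<x$ | $5-5$ | $6-6$ | $\frac{11}2-\frac{11}2$ |
| $t=x>y$ | $10-10$ | $7-7$ | $\frac{17}2-\frac{15}2$ |

When $t=x=y$, the error is at most $0$. The exception changes $e(1)$ to $0$ for $(x,y,z)=(3,2,1)$ and creates no positive error.

Let $E$ be the sum of the errors over all agents and counted $t$. Let $\bar\Delta$ be the average of the two values $\Delta_s$. We claim that $E\le\bar\Delta$.

Agent 4 has no positive error. Agent 3 contributes at most $\frac12$, and only if $d<c$ and $b<c+d$. Agent 2 contributes only if $d<b$ and $a\le c+d$. Her contribution is at most $\frac23$, and at most $\frac12$ if $c>d$.

*Case $b>c+d$.* No error is positive.

*Case $b<c+d$.* Agent 1 contributes at most $\frac12$. She does so only if $c=d<b$, or if $c=2d$ with $b$ odd; both imply $b>c$. If $b=d$, or if $a=c$ so that agents 1–3 are alike, no error is positive. Otherwise row I has $\Delta_s\ge2$, and there are three possibilities.

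- If $a<b+d$, then $E\le\frac53\le\bar\Delta$.
- If $a=b+d$, then $\bar\Delta\ge1$. Agent 2 can contribute only if $b=c$, in which case agent 1 does not. So $E\le1$.
- If $a>b+d$, only agent 1 contributes. In both of her cases row II has $\Delta_s\ge1$.

*Case $b=c+d$.* Here $\alpha=0$ and $m=v=d$. If $a=b$, then $E\le\frac43$, while rows I and III give $\bar\Delta\ge\frac32$.

If $a>b$, only agent 1 contributes, and only odd $t$ are counted for her. The two rows used include I, or are II and IV, or are II and V. In each case $\bar\Delta\ge d$, and $\bar\Delta\ge d+\frac12$ if $c>d$.

- If $c=d$, then $t=b$ is not counted and $E\le\frac23$.
- If $c>d\ge2$, then $E\le\frac12+1+\frac12=2$.
- If $c>d=1$, then $E\le\frac32$. This follows from $e(1)=-\frac12$ when $c>2$, and from the exception when $c=2$.

This proves the claim, and hence $12\sum_i\ell_i\le2S$. If $S$ is odd, the interval $(a-1,a)$ is unused for agent 1, and $k_s\ge2$ on it. The bound then improves to $2(S-1)$, as required.

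### 5.3 Five agents

Set

$$10q_i=2+\sum_{j\ne i}\frac{b_i-b_j}{S-b_i-b_j}.$$

The $q_i$ sum to $1$, and $q_i$ is affine and increasing in $b_i$. For real $b_i\in[\alpha_i,R_i]$, every fraction lies in $[-1,1]$. If $x$ is the largest other peak, each of the remaining three fractions is at least $-b_j/(R_i-x)$, and these bounds sum to $-1$. So $0\le q_i\le3/5$.

As $q_i$ is affine, $\ell_i\le\int_{\alpha_i}^{b_i}q_i$. We prove that

$$T:=10\sum_i\int_{\alpha_i}^{b_i}q_i(t,b_{-i})\,dt\le\frac{5S}3. \tag{3}$$

This suffices for even $S$. For odd $S$, each slope of $q_i$ is at most $\frac1{10}\cdot\frac43$. The unused intervals $(b_i-1,b_i)$ therefore contribute at least $1-5\cdot\frac1{15}>\frac16$ to the integrals, which again suffices.

Inequality (3) is homogeneous, so scale to $R_1=1$. Then $b_1=1-\sigma$ and $S=2-\sigma$.

*Case $\sigma\ge5/8$.* Every $b_i/R_i$ is at most $3/8$. By convexity,

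$$10q_i(t)=6-(R_i-t)\sum_{j\ne i}\frac1{R_i-b_j}\le\frac23+\frac{16t}{3R_i}.$$

The integral of the right side over $[0,b_i]$ is at most $5b_i/3$.

For smaller $\sigma$ we separate the variables. For a peak $x=b_j$ with $j\ge2$, write $w=1-x$, $\lambda=\min(x,\sigma)$ and $\eta=\sigma-\lambda$. Let $h(x)=1/w$ for $x\le\frac12$, and $h(x)=4-1/x$ for $x>\frac12$. Then $h(x)\le1/w$.

Also $\sum_{j\ge2}h(b_j)\le6$. If $b_2\le\frac12$, use $1/w\le1+2x$. Otherwise use $1/w\le1+x/b_2$ for the other three peaks. Hence $10q_1(t)\le6-(1-t)\sum_jh(b_j)$, and the right side is nonnegative on $[0,1]$. So agent 1 contributes to $T$ at most

$$6(1-\sigma)-\tfrac12(1-\sigma^2)\sum_{j\ge2}h(b_j).$$

For $j\ge2$, with $k$ ranging over the three agents other than $1$ and $j$, put

$$Y_j=\sum_k\frac{b_k-x}{R_j-b_k},\qquad H_j=\sum_k\frac1{R_j-b_k}.$$

Agent $j$ contributes exactly $\lambda(1-Y_j)+(\sigma^2-\eta^2)/(2w)-\lambda^2H_j/2$. We have $\sum_jY_j=0$, and $H_j\ge9/(3b_1+2w)$ by convexity. Moreover $R_j=b_1+w$, so $R_j-b_k\ge w$ and

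$$\frac{b_k-x}{R_j-b_k}=-\frac x{R_j}+\frac{b_k(R_j-x)}{R_j(R_j-b_k)}\le-\frac x{R_j}+\frac{b_k(R_j-x)}{R_jw}.$$

Summing gives $1-Y_j\ge4x/R_j$. Therefore $T\le6-2\sigma-\sum_{j\ge2}F(b_j)$, where

$$F(x)=\frac{(1-\sigma^2)h(x)}2-\frac{\sigma^2-\eta^2}{2w}+\frac{4\eta x}{1-\sigma+w}+\frac{9\lambda^2}{2(3-3\sigma+2w)}.$$

The four peaks average $\frac14$. So (3) follows if some affine function $M$ satisfies $M\le F$ on $[0,1-\sigma]$ and $M(\frac14)=\frac23-\frac\sigma{12}$.

On $[\frac12,1-\sigma]$, replace the last term of $F$ by its value at $\frac12$. This gives a concave lower bound that agrees with $F$ at $\frac12$. It is therefore enough to check $M\le F$ for $x\le\min(\frac12,1-\sigma)$ and, when $\sigma\le\frac12$,

$$M(1-\sigma)\le\frac32-\sigma-2\sigma^2+\frac{9\sigma^2}{8-6\sigma}. \tag{4}$$

*Case $\sigma\le1/4$.* Put $\varepsilon=x-\frac14$ and $M(x)=\frac23-\frac\sigma{12}+\frac89(1-2\sigma^2)\varepsilon$. Let $c=\min\{1,9/(10-6\sigma)\}$. The last two terms of $F$ sum to at least $c(2\eta\lambda+\lambda^2)=c(\sigma^2-\eta^2)$. For $x\le\frac12$, this gives

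$$F(x)\ge\frac{1-2\sigma^2}{2w}+c\sigma^2-\frac{\eta^2}2\ge(1-2\sigma^2)\Big(\frac23+\frac89\varepsilon\Big)+c\sigma^2 .$$

The second step uses $\frac1{2w}=\frac23+\frac89\varepsilon+\frac{8\varepsilon^2}{9w}$ and $\eta\le|\varepsilon|$.

The last expression is at least $M(x)$, because $(\frac43-c)\sigma\le\frac1{12}$. Indeed $c=1$ for $\sigma\ge\frac16$, and $c\ge\frac9{10}$ always. Finally, $M(1-\sigma)\le\frac43-\frac89\sigma\le\frac32-\sigma-2\sigma^2$, which gives (4).

*Case $1/4\le\sigma\le5/8$.* Put $k=\frac23-\frac\sigma3+2\sigma^2$ and $M(x)=\frac12(1-\sigma^2)+kx$. Let

$$P=\tfrac12+\tfrac25\sigma-\tfrac12\sigma^2-k(1-\sigma)=-\tfrac16+\tfrac75\sigma-\tfrac{17}6\sigma^2+2\sigma^3 .$$

For $0<x\le\min(\sigma,1-\sigma)$, we have $3-3\sigma+2w\le5w$ and $4w/(1-\sigma+w)\ge2+2\eta/(2-\sigma)$. Substitution yields

$$\frac wx\big(F(x)-M(x)\big)\ge P-\Big(k-\frac35\Big)\eta+\frac{2\eta^2}{2-\sigma}\ge P-Q,\qquad Q=\frac{(k-\frac35)^2(2-\sigma)}8 .$$

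Both $P$ and $Q$ increase on $[\frac14,\frac58]$, as their derivatives show. We have

$$Q(\tfrac12)=0.03<0.0375=P(\tfrac14),\qquad Q(\tfrac58)<0.071<0.075=P(\tfrac12).$$

So $P\ge Q\ge0$ throughout.

For $\sigma\le x\le\frac12$, the function $F$ is convex, with right derivative $(\frac12-\frac{16}{25}\sigma^2)/(1-\sigma)^2$ at $\sigma$. This is at least $k$, since $P\ge0$ gives

$$k(1-\sigma)^2\le(1-\sigma)\big(\tfrac12+\tfrac25\sigma-\tfrac12\sigma^2\big)\le\tfrac12-\tfrac{13}{20}\sigma^2 .$$

Thus $F\ge M$ there too. Lastly, $P\ge0$ gives $M(1-\sigma)\le1+\frac25\sigma-\sigma^2$. The right side of (4) exceeds this by

$$\frac{(1-2\sigma)(2-3.1\sigma-1.5\sigma^2)}{4-3\sigma},$$

which is nonnegative for $\sigma\le\frac12$. This completes the proof of Lemma 9. ∎

### 5.4 From complete graphs to all graphs

The rules of Lemma 9 satisfy $\ell_i\le b_i/3$. To see this, let $b_i$ rise to $R_i$ in steps of two. Then $\ell_i$ starts at $0$, has nondecreasing increments, and ends at a value at most $R_i/3$. At a report with odd total, $\ell_i$ equals its value at the preceding report.

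Let $K$ be connected and non-bipartite, with $n\le5$ agents. Its independent sets have at most $n-2$ members. On $\Omega(K)$, each of them has total peak at most $\lfloor b(K)/2\rfloor$.

If $K$ has an independent triple, let $q$ be uniform on that triple. Properties 1 and 2 are clear. Property 3 holds because $\ell_i\le b_i/3$ on the triple and $\ell_i=0$ elsewhere.

Otherwise, let $\mu$ be the largest number of disjoint non-adjacent pairs. Choose uniformly a set of $2\mu$ agents that can be split into such pairs, and fix a splitting. The pairs and the remaining single agents form $r=n-\mu\ge3$ classes, whose total peaks lie in $\Gamma_r$. Apply Lemma 9 to these totals, and divide each class's probability equally among its members.

Property 1 is inherited. Distinct critical values of an agent give distinct counted values of her class. So the members' $\ell_i$ sum to at most that of the class, which gives the bound on $\sum_i\ell_i$. The bound $\ell_i\le b_i/3$ is inherited by single agents. It holds for paired agents because their probabilities are at most $1/3$.

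For property 2, we need $q_i\le\frac12$ whenever $i$ has a non-neighbor.

- If $\mu=1$, the non-edges form a star with at most $n-2$ edges. So $i$ is paired with probability at least $\frac12$ when $n=4$, and at least $\frac13$ when $n=5$.
- If $\mu=2$, then $n=5$ and each possible set omits a different agent. Some such set contains $i$, since an omitted agent can replace the partner of her non-neighbor. So she is paired with probability at least $\frac12$.

Hence $q_i\le\frac23\cdot\frac34=\frac12$ when $r=3$, and $q_i\le\frac7{12}\cdot\frac56<\frac12$ when $r=4$. This proves Lemma 5. ∎

## References

1. I. Ashlagi, F. Fischer, I. Kash and A. Procaccia. Mix and match: a strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior* 91, 2015.
2. S. Barberà, M. Jackson and A. Neme. Strategy-proof allotment rules. *Games and Economic Behavior* 18, 1997.
3. O. Bochet, R. İlkılıç, H. Moulin and J. Sethuraman. Balancing supply and demand under bilateral constraints. *Theoretical Economics* 7, 2012.
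4. J. Cembrano, M. Klimm, M. Knaack and A. Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.
5. S. Chandramouli and J. Sethuraman. A note on the rationing of divisible and indivisible goods in a general network. arXiv:2002.02749, 2020.
6. S. Dughmi and A. Ghosh. Truthful assignment without money. *ACM Conference on Electronic Commerce*, 2010.
7. L. Ehlers and B. Klaus. Probabilistic assignments of identical indivisible objects and uniform probabilistic rules. *Review of Economic Design* 8, 2003.
8. L. Lovász and M. Plummer. *Matching Theory*. North-Holland, 1986.
9. A. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Conference on Electronic Commerce*, 2009.
10. W. Pulleyblank. *Faces of Matching Polyhedra*. PhD thesis, University of Waterloo, 1973.
11. A. Roth, T. Sönmez and M. U. Ünver. Pairwise kidney exchange. *Journal of Economic Theory* 125, 2005.
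12. Y. Sprumont. The division problem with single-peaked preferences: a characterization of the uniform allocation rule. *Econometrica* 59, 1991.
13. B. Turhan. Kidney exchange with outside options. arXiv:2612.37700, 2026.
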